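# Sharp entropy bounds for the cluster sets of a doubly regularized inertial method over smoothly constrained solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient method of Akutsah, Mebawondu, Ugwunnadi and Narain for monotone variational inequality and fixed point problems contains a Tikhonov term and a viscosity term with unrelated vanishing weights. Its iterates need not converge, and we ask how large their cluster set can be in a real Hilbert space. Suppose that the relaxation parameters do not degenerate, and that the common solution set is cut out of a closed affine subspace by finitely many convex inequalities with a Slater point. If the two regularizers and the gradients of the constraints have smoothness $r\ge1$, then the cluster set is compact and has metric entropy $O(\epsilon^{-2/(2r+1)})$. For Lipschitz data the exponent is $2/3$. Over every such solution set of infinite dimension, suitable regularizers and weights attain this order. Without the hypothesis on the solution set, the bound can fail.

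**Keywords.** Bilevel variational inequality; Cluster set; Metric entropy; Reachable set; Tikhonov regularization; Viscosity method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. We write $VI(A,C)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given a nonexpansive mapping $S$, put
$$K=VI(A,C)\cap \operatorname{Fix}(S).$$
Two devices are commonly used to select one point of $K$. The viscosity method of Moudafi [16] mixes in a contraction $f$ with a vanishing weight $\beta_n$, and it selects the solution of $VI(I-f,K)$. Tikhonov regularization replaces $A$ by $A+\alpha_nF$, where $F$ is strongly monotone. Maingé [15] solved the bilevel problem $VI(F,K)$ by a hybrid extragradient method. Hieu, Anh and Muu [13] regularized the subgradient extragradient method of Censor, Gibali and Reich [8].

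In 2022, Akutsah *et al.* [1] placed both devices in one scheme, whose last step is
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n-\delta_n)x_n+\delta_nSu_n .$$
Here $u_n$ is a relaxed inertial subgradient extragradient step for $A$, regularized by $\alpha_nF$. They impose no relation between $\alpha_n$ and $\beta_n$, and their Theorem 4.3 asserts strong convergence to the point selected by $F$. That assertion needs a further hypothesis, because the two terms pull toward different points (Remark 4.6).

It is known that such a competition depends on the ratio of the weights. Cianciaruso *et al.* [10] identified the limit of a two-step scheme when the ratio converges, and the related implicit net can fail to converge [9]. Recent work gives limits at critical ratios [21] and rates for a single regularization parameter [6]. These results do not describe what remains when there is no limit. This leads to the following question.

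*The two regularizers compete through one scalar, the ratio of their weights. In an infinite-dimensional space, how large can the cluster set $\Lambda$ of the iterates be?*

We measure size by the least number $N(\Lambda,\epsilon)$ of sets of diameter at most $\epsilon$ that cover $\Lambda$. We keep the relaxation parameters away from degenerate values. We also assume that $K$ is defined, within a closed affine subspace, by finitely many convex inequalities with a Slater point. If $F$, $f$ and the gradients of these constraints have smoothness $r\ge1$, we prove that
$$\log N(\Lambda,\epsilon)\le c\,\epsilon^{-2/(2r+1)}\tag{1.1}$$
for all admissible weights (Theorem 4.5). The case $r=1$ asks nothing of $F$ and $f$ beyond the assumptions of [1], and gives the exponent $2/3$. For every such $K$ of infinite dimension, some $F$, $f$ and weights give the reverse inequality for all small $\epsilon$ (Theorem 5.2). The hypothesis on $K$ cannot be dropped, even for affine $F$ and $f$ (Example 5.3).

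The main step is an entropy estimate for reachable sets of nonlinear control systems with finitely many inputs (Theorem 4.4). Compactness of reachable sets goes back to Ball, Marsden and Slemrod [2], and Shirikyan [19] used their entropy to disprove exact controllability. The closest estimates known to us concern convex hulls. Ball and Pajor [3] bounded the entropy of hulls of small sets, and Siegel and Xu [20] obtained the exponent in (1.1) for the hull of a curve of smoothness $r$. Such a hull lies in the reachable set of a particular triangular system. Theorem 4.4 gives the same exponent, with no logarithmic loss, for arbitrary vector fields of that smoothness. We have not found this estimate, or (1.1), in the literature.

Several ideas in the proof are borrowed. The time change is that of the ODE method [5], and the replacement of a path by one with the same signature comes from rough path theory [11]. We combine these with Maurey's empirical method [17] and the unbiased multilevel sampling of Rhee and Glynn [18]. A similar gain of half an order occurs for randomized ODE solvers [12].

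Section 2 collects the tools, and Section 3 states the algorithm and the hypotheses. Section 4 proves (1.1). Section 5 shows that the bound is sharp, and Section 6 concludes.

## 2. Preliminaries

We write $P_K$ and $N_K$ for the metric projection and the normal cone. We use Minty's lemma, Opial's lemma, the demiclosedness principle and the Lagrange multiplier rule in their standard forms [4]. The letter $c$ denotes positive constants that may change from line to line.

Let $r\ge1$, and let $m$ be the integer with $m<r\le m+1$. A mapping is of class $\mathrm{Lip}^r$ if, on bounded sets, its Fréchet derivatives of orders $0,\dots,m$ exist and are bounded, and the last one is Hölder continuous with exponent $r-m$. It is of class $\mathrm{Lip}^r_b$ if these bounds hold globally. Thus $\mathrm{Lip}^1$ means Lipschitz continuous on bounded sets. Multiplication by a smooth compactly supported function of $\|x\|^2$ sends $\mathrm{Lip}^r$ into $\mathrm{Lip}^r_b$.

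By Hoeffding's inequality and a greedy choice, $\{0,1\}^n$ contains at least $e^{n/8}$ words at mutual Hamming distance at least $n/4$. We call such a family a *code*.

**Lemma 2.1** ([7, Chapter III]). *Let $K$ be closed and convex. Let $B(t,x)$ be Lipschitz in $x$ uniformly in $t$, and bounded and measurable in $t$ for each $x$. Then $\dot y+B(t,y)+N_K(y)\ni0$ has a unique locally absolutely continuous forward solution for each initial value in $K$.*

A *path* is a Lipschitz curve $\omega$ in $\mathbb R^d$ on a compact interval, considered up to translation. Its length is $|\omega|$, its reversal is $\bar\omega$, and $\omega*\omega'$ means $\omega$ followed by $\omega'$. Its *signature* $\operatorname{Sig}\omega$ is the list of the iterated integrals
$$\omega^{I}=\int_{t_1<\dots<t_k}d\omega_{i_1}(t_1)\cdots d\omega_{i_k}(t_k),\qquad I=(i_1,\dots,i_k),\quad 1\le k\le m+1 .$$

**Lemma 2.2** ([11, Chapter 7]). *Signatures form a group, in which concatenation gives the product and reversal gives the inverse. The formula $\operatorname{dist}(g,g')=\min\{|\omega|:\operatorname{Sig}\omega=g^{-1}g'\}$ defines a metric whose closed balls are compact.*

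Take a finite $1$-net of the ball of radius $2$ about the identity, and dilate. This gives a finite set $\Sigma$ of paths of length at most $2$ such that, for every $h>0$,
$$|\omega|\le2h\ \Longrightarrow\ \operatorname{Sig}\omega=\operatorname{Sig}(\pi*\rho)\ \text{ for some }\pi\in h\Sigma\text{ and some path }\rho\text{ with }|\rho|\le h.\tag{2.1}$$

Let $V_1,\dots,V_d:H\to H$ be of class $\mathrm{Lip}^r_b$. Let $\Psi_\omega z$ be the final value of the solution of $\dot y=\sum_i\dot\omega_iV_i(y)$ that starts at $z$. Then $\Psi_{\omega*\omega'}=\Psi_{\omega'}\Psi_\omega$, $\Psi_{\bar\omega}=\Psi_\omega^{-1}$, and $\Psi_\omega$ is $e^{c|\omega|}$-Lipschitz. We write $\|\cdot\|_\infty$ for the supremum norm over $H$.

**Lemma 2.3.** *Put $V_{(i)}=V_i$ and $V_{(i,I)}=(DV_I)V_i$. Then*
$$\Big\|\Psi_\omega z-z-\sum_{1\le|I|\le m+1}\omega^IV_I(z)\Big\|\le c|\omega|^{r+1}\qquad(z\in H).$$
*In particular, two paths of length at most $\ell$ with the same signature satisfy $\|\Psi_\omega-\Psi_{\omega'}\|_\infty\le c\,\ell^{r+1}$.*

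*Proof.* For $|I|\le m$, the chain rule gives $V_I(y(t))=V_I(z)+\sum_i\int^tV_{(i,I)}(y)\,d\omega_i$. Substitute this $m$ times into the integral equation for $y$. The remainder consists of $(m+1)$-fold integrals of $V_I(y(t))-V_I(z)$ with $|I|=m+1$. These $V_I$ are $(r-m)$-Hölder, and $\|y(t)-z\|\le c|\omega|$. ∎

## 3. The Algorithm

**Assumption 3.1.**

**Condition A.**

1. $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L_1$-Lipschitz.
2. $S$ and $S_n$ are nonexpansive on $H$, and $K=VI(A,C)\cap\operatorname{Fix}(S)\ne\emptyset$.
3. $F:H\to H$ is strongly monotone and Lipschitz, and $f:H\to H$ is a contraction.

**Condition B.**

1. $\alpha_n,\beta_n\in(0,1)$ tend to $0$, $\sum(\alpha_n+\beta_n)=\infty$, and $0\le\tau_n=o(\beta_n)$.
2. $0<\inf\delta_n\le\sup\delta_n<1$, $\beta_n+\delta_n<1$, $\gamma_n\ge0$ and $\sup\gamma_n<1$.
3. $\lambda_1>0$, $\mu\in(0,1)$, $\zeta_n\ge0$ and $\sum\zeta_n<\infty$.

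**Condition C$_r$** ($r\ge1$).

1. $K=\{x\in E:g_i(x)\le0,\ i=1,\dots,l\}$, where $E$ is a closed affine subspace, $l\ge0$, and the $g_i:H\to\mathbb R$ are convex and differentiable.
2. Some $o\in E$ satisfies $g_i(o)<0$ for all $i$.
3. $F$, $f$ and the $\nabla g_i$ are of class $\mathrm{Lip}^r$.

**Algorithm 3.2** ([1]). Take $x_0,x_1\in H$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\tau_n$, and put $w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})$.

**Step 2.** Compute
$$\begin{aligned}z_n&=P_C\big(w_n-\lambda_n(Aw_n+\alpha_nFw_n)\big),\\ T_n&=\{w:\langle w_n-\lambda_n(Aw_n+\alpha_nFw_n)-z_n,w-z_n\rangle\le0\},\\ q_n&=P_{T_n}\big(w_n-\lambda_n(Az_n+\alpha_nFw_n)\big),\qquad u_n=\gamma_nw_n+(1-\gamma_n)q_n,\\ \lambda_{n+1}&=\min\Big\{\frac{\mu(\|w_n-z_n\|^2+\|q_n-z_n\|^2)}{2\langle Aw_n-Az_n,q_n-z_n\rangle},\ \lambda_n+\zeta_n\Big\}.\end{aligned}$$
The quotient is omitted when its denominator is not positive.

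**Step 3.** Put $x_{n+1}=\beta_nf(x_n)+(1-\beta_n-\delta_n)x_n+\delta_nSu_n$.

**Remark 3.3.**

1. We add to the hypotheses of [1] the bounds $\inf\delta_n>0$ and $\sup\gamma_n<1$. They keep the steps involving $A$ and $S$ from being switched off. The step size rule is of the type used in [14].
2. Parts (1) and (2) of Condition C$_r$ hold, with $l=0$, when $A$, $S$ and $C$ are affine. They also hold when $K$ is given in a closed affine subspace by finitely many continuous linear inequalities: move into $E$ those that are equalities on all of $K$.
3. Another instance is constrained least squares. Let $S=I$, $Ax=T^*(Tx-b)$ and $C=\{g_i\le0,\ i\le l\}$, where $Tx=b$ has a strictly feasible solution. Then $E=T^{-1}b$.

## 4. Convergence Analysis

Conditions A and B are in force throughout. Put $G=I-f$ and $B_\sigma=\sigma F+(1-\sigma)G$ for $\sigma\in[0,1]$. These mappings are uniformly Lipschitz and have a common modulus $\kappa>0$ of strong monotonicity. Define
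$$a_n=\delta_n(1-\gamma_n)\lambda_n\alpha_n,\qquad h_n=a_n+\beta_n,\qquad s_n=a_n/h_n,\qquad t_n=\sum_{j<n}h_j,$$
$$d_n=\|w_n-z_n\|^2+\|q_n-z_n\|^2+\|x_n-Su_n\|^2 .$$
The first three lemmas reduce the study of $\Lambda$ to that of a control system.

**Lemma 4.1.** *We have $\lambda_n\to\lambda>0$, $h_n\to0$ and $t_n\to\infty$, and $\{x_n\}$ is bounded. There is $c_0>0$ such that, for large $n$ and uniformly for $p$ in bounded subsets of $K$,*
$$\|x_{n+1}-p\|^2\le(1-2\kappa h_n)\|x_n-p\|^2-2h_n\langle B_{s_n}p,x_n-p\rangle-c_0d_n+o(h_n).\tag{4.1}$$
*If $d_n\to0$ along a subsequence, then all weak cluster points of $x_n$ along it lie in $K$.*

*Proof.* We have $\min\{\lambda_1,\mu/L_1\}\le\lambda_{n+1}\le\lambda_n+\zeta_n$. Hence $\lambda_n$ has a positive limit, and $a_n$ is comparable to $\alpha_n$. This gives the claims about $h_n$ and $t_n$.

Let $p\in K\subset T_n$. The projection inequality gives
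$$\|q_n-p\|^2\le\|w_n-p\|^2-\|w_n-q_n\|^2+2\lambda_n\langle Az_n+\alpha_nFw_n,p-q_n\rangle .$$
Split $p-q_n=(p-z_n)+(z_n-q_n)$. Using $\langle Az_n,p-z_n\rangle\le0$, the inclusion $q_n\in T_n$ and the step size rule, we obtain
$$\|q_n-p\|^2\le\|w_n-p\|^2-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)\big(\|w_n-z_n\|^2+\|q_n-z_n\|^2\big)+2\lambda_n\alpha_n\langle Fw_n,p-z_n\rangle .$$
Next, $x_{n+1}=\hat x_n-\beta_nGx_n$ with $\hat x_n=x_n+\delta_n(Su_n-x_n)$, and
$$\|\hat x_n-p\|^2\le(1-\delta_n)\|x_n-p\|^2+\delta_n\gamma_n\|w_n-p\|^2+\delta_n(1-\gamma_n)\|q_n-p\|^2-\delta_n(1-\delta_n)\|x_n-Su_n\|^2 .$$
Expand $\|\hat x_n-p-\beta_nGx_n\|^2$. Young's inequality absorbs the terms $\alpha_n\langle Fw_n,w_n-z_n\rangle$ and $\beta_n\langle Gx_n,Su_n-x_n\rangle$ into the negative squares. Since $\|w_n-x_n\|=o(h_n)$, we may replace $w_n$ by $x_n$ in the remaining terms. Thus, for large $n$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2h_n\langle B_{s_n}x_n,x_n-p\rangle-c_0d_n+o(h_n)(1+\|x_n\|^2+\|p\|^2).$$
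For fixed $p$, strong monotonicity bounds the right side eventually by $(1-\kappa h_n)\|x_n-p\|^2+ch_n$. Hence $\{x_n\}$ is bounded, and (4.1) follows.

Finally, suppose that $d_n\to0$ and $x_n\rightharpoonup x$ along a subsequence. Then $x_n,w_n,z_n,u_n,Su_n$ differ by null sequences, so $x\in C$ and $Sx=x$. For $y\in C$, the definition of $z_n$ gives $\liminf\langle Az_n,y-z_n\rangle\ge0$. Monotonicity yields $\langle Ay,y-x\rangle\ge0$, and Minty's lemma gives $x\in K$. ∎

Let $\mathcal U$ be the set of measurable functions $v:(-\infty,0]\to[0,1]$. It is compact and metrizable in the weak* topology of $L^\infty$. Consider the system
$$\dot y+B_{v(t)}y+\nu=0,\qquad \nu(t)\in N_K(y(t)).\tag{4.2}$$
By monotonicity, the distance between two solutions with the same control $v$ contracts by the factor $e^{-\kappa T}$ in time $T$.

**Lemma 4.2.** *For each $v\in\mathcal U$, (4.2) has a unique bounded solution $y_v$ on $(-\infty,0]$. The functions $y_v$, $\dot y_v$ and $\nu$ are bounded uniformly in $v$. The map $\Phi(v)=y_v(0)$ is continuous from $\mathcal U$ to $(H,\|\cdot\|)$.*

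*Proof.* Fix $p\in K$ and put $M=\max\{\|Fp\|,\|Gp\|\}$. Every solution satisfies
$$\tfrac12\tfrac{d}{dt}\|y-p\|^2\le-\kappa\|y-p\|^2+M\|y-p\|,$$
so the ball of radius $M/\kappa$ about $p$ is invariant. By contraction, the solutions that start from $p$ at times $-j$ converge locally uniformly to a bounded solution, and this solution is unique.

The function $\langle\nu(t),y(\cdot)\rangle$ has a maximum at $t$. Hence $\langle\nu,\dot y\rangle=0$ and $\|\dot y\|^2+\|\nu\|^2=\|B_vy\|^2$ almost everywhere, which gives the bounds.

If $v_k\to v$, monotonicity gives
$$\|\Phi(v_k)-\Phi(v)\|^2\le2\int_{-\infty}^0(v-v_k)\,e^{2\kappa t}\langle(F-G)y_v,y_{v_k}-y_v\rangle\,dt .$$
The inner products are uniformly bounded and uniformly Lipschitz in $t$. The functions that multiply $v-v_k$ therefore form a relatively compact subset of $L^1$, and the integral tends to zero. ∎

The set $\mathcal R=\Phi(\mathcal U)$ is compact and depends only on $K$, $F$ and $f$. Shifting and concatenating controls shows that $y_v(t)\in\mathcal R$ for all $t\le0$, and that solutions starting in $\mathcal R$ remain there.

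Put $s(t)=s_n$ on $[t_n,t_{n+1})$ and $s(t)=0$ for $t<0$. Let $v_n\in\mathcal U$ be the restriction of $s(t_n+\cdot)$ to $(-\infty,0]$.

**Lemma 4.3.** $\|x_n-\Phi(v_n)\|\to0$.

*Proof.* Let $v_n\to v$ along a subsequence. It suffices to find a further subsequence along which $x_n\to\Phi(v)$. Put $X_n(t)=x_j$ and $D_n(t)=d_j$ when $t_j\le t_n+t<t_{j+1}$.

Fix $T>0$. Summing (4.1) shows that the $d_j$ with $t_n-T-1\le t_j\le t_n$ have a sum bounded independently of $n$. Since $h_j\to0$, we get $\int_{-T}^0D_n\to0$. After extraction, $D_n(t)\to0$ for almost every $t\le0$.

For each $p\in K$, (4.1) also shows that $\|x_j-p\|^2-ct_j$ is eventually nonincreasing for some $c$. So the functions $\|X_n(\cdot)-p\|^2$ have uniformly bounded variation on $[-T,0]$. The set $K_0=K\cap\overline{\operatorname{span}}\{x_j\}$ is separable. By Helly's theorem and a diagonal argument, we may assume that $\|X_n(t)-p\|$ converges for all $t\le0$ and all $p\in K_0$. Lemma 4.1 and Opial's lemma now give
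$$X_n(t)\rightharpoonup X(t)\in K\quad\text{for almost every }t\le0.\tag{4.3}$$

Write $y=y_v$, and apply (4.1) at index $j<n$ with $p=p_j=y(t_j-t_n)$. We have $\|p_{j+1}-p_j\|\le ch_j$ and $\|x_{j+1}-x_j\|\le\sqrt{d_j}+ch_j$. Consequently,
$$\|x_{j+1}-p_{j+1}\|^2\le\|x_{j+1}-p_j\|^2-2\langle p_{j+1}-p_j,x_j-p_j\rangle+c_0d_j+ch_j^2 .$$
It follows that $\Delta_j=\|x_j-p_j\|^2$ satisfies
$$\Delta_{j+1}\le(1-2\kappa h_j)\Delta_j-2\int_{t_j-t_n}^{t_{j+1}-t_n}\langle\dot y+B_{v_n}y,X_n-y\rangle\,dt+o(h_j).$$
By (4.2), $\dot y+B_{v_n}y=-\nu+(v_n-v)(F-G)y$. Iterating over the indices with $t_j\ge t_n-T$ gives
$$\Delta_n\le ce^{-2\kappa T}+2\int_{-T}^0e^{2\kappa t}\Big[\langle\nu,X_n-y\rangle+(v-v_n)\langle(F-G)y,X_n-y\rangle\Big]dt+o(1).$$
By (4.3) and dominated convergence, both inner products converge in $L^1(-T,0)$. The first has the limit $\langle\nu,X-y\rangle\le0$. The integral of the second term tends to zero because $v_n\to v$ weak*. Hence $\limsup\Delta_n\le ce^{-2\kappa T}$. Let $T\to\infty$. ∎

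We now prove the main estimate. It uses no monotonicity.

**Theorem 4.4.** *Let $r\ge1$ and $\ell>0$, and let $V_1,\dots,V_d:H\to H$ be of class $\mathrm{Lip}^r_b$. There is $c$ such that, for all $z\in H$ and $\epsilon>0$,*
$$\log N\big(\{\Psi_\omega z:|\omega|\le\ell\},\epsilon\big)\le c\,\epsilon^{-2/(2r+1)}.$$

*Proof.* Let $n\ge\ell$ be an integer and put $h=\ell/n$. The reachable set has diameter at most $c\ell$. It therefore suffices to cover it by $e^{cn}$ balls of radius $ch^{r+1/2}$.

*Step 1: coding a path.* Suppose that $\omega=\omega_1*\dots*\omega_q$ with $|\omega_k|\le\eta$. Let $\rho_0$ be the constant path. By (2.1), choose successively $\pi_k\in\eta\Sigma$ and $\rho_k$ with
$$\operatorname{Sig}(\rho_{k-1}*\omega_k)=\operatorname{Sig}(\pi_k*\rho_k),\qquad|\rho_k|\le\eta.\tag{4.4}$$
We call $(\pi_1,\dots,\pi_q)$ the word of $\omega$. There are at most $|\Sigma|^q$ words, and
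$$\operatorname{Sig}\omega=\operatorname{Sig}(\pi_1*\dots*\pi_q*\rho_q).\tag{4.5}$$

*Step 2: paths with trivial signature.* Let
$$\mathcal L=\{\Psi_\xi-I:\ |\xi|\le5h,\ \operatorname{Sig}\xi\text{ is the identity}\}.$$
By Lemma 2.3, $\|R\|_\infty\le ch^{r+1}$ for all $R\in\mathcal L$.

Cut such a path $\xi$ into $q$ pieces $\xi_k$ of length at most $\eta=5h/q$, and apply Step 1. Lemma 2.3 gives $\|\Psi_{\xi_k}\Psi_{\rho_{k-1}}-\Psi_{\rho_k}\Psi_{\pi_k}\|_\infty\le c\eta^{r+1}$. The maps $\Psi_{\xi_q}\cdots\Psi_{\xi_{k+1}}$ are $e^{ch}$-Lipschitz, so telescoping yields
$$\|\Psi_\xi-\Psi_{\rho_q}\Psi_{\pi_q}\cdots\Psi_{\pi_1}\|_\infty\le cq\eta^{r+1}.$$
Since $\operatorname{Sig}\xi$ is the identity, (4.5) shows that the word determines $\operatorname{Sig}\rho_q$. By Lemma 2.3, two paths with the same word thus give elements of $\mathcal L$ at distance at most $cq\eta^{r+1}\le ch^{r+1}q^{-r}$.

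Taking $q=2^j$, we obtain finite sets $\mathcal N_j\subset\mathcal L$ with $\mathcal N_0=\{0\}$ and $|\mathcal N_j|\le e^{c2^j}$, such that every $R\in\mathcal L$ has approximants $R^{(j)}\in\mathcal N_j$ with
$$\|R-R^{(j)}\|_\infty\le ch^{r+1}2^{-jr}.\tag{4.6}$$

*Step 3: an exact factorization.* Let $|\omega|\le\ell$, and apply Step 1 with $q=n$ and $\eta=h$. By (4.4), the path
$$\xi^k=\bar\pi_k*\rho_{k-1}*\omega_k*\bar\rho_k$$
has trivial signature, and its length is at most $5h$. Hence $R_k=\Psi_{\xi^k}-I\in\mathcal L$. Put $Z_0=z$ and $Z_k=(I+R_k)\Psi_{\pi_k}Z_{k-1}$. Since
$$(I+R_k)\Psi_{\pi_k}=\Psi_{\rho_k}^{-1}\Psi_{\omega_k}\Psi_{\rho_{k-1}},$$
this map is $e^{ch}$-Lipschitz, and $\Psi_\omega z=\Psi_{\rho_n}Z_n$.

*Step 4: sampling.* Let $J_1,\dots,J_n$ be independent, with $\mathbb P(J_k=j)=b_j$ proportional to $2^{-3j/2}$ for $j\ge1$. Define the random maps
$$\tilde R_k=b_{J_k}^{-1}\big(R_k^{(J_k)}-R_k^{(J_k-1)}\big).$$
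By (4.6) and $r\ge1$,
$$\mathbb E\tilde R_k=R_k,\qquad \mathbb E\|\tilde R_k\|_\infty^2\le ch^{2r+2}\sum_j2^{(3/2-2r)j}\le ch^{2r+2},\qquad \mathbb E\,2^{J_k}\le c .$$
Put $\tilde Z_0=z$ and $\tilde Z_k=(I+\tilde R_k)\Psi_{\pi_k}\tilde Z_{k-1}$. Given $J_1,\dots,J_{k-1}$, the point $\tilde Z_k$ has mean $(I+R_k)\Psi_{\pi_k}\tilde Z_{k-1}$ and variance at most $ch^{2r+2}$. As $H$ is a Hilbert space,
$$\mathbb E\|\tilde Z_k-Z_k\|^2\le e^{ch}\,\mathbb E\|\tilde Z_{k-1}-Z_{k-1}\|^2+ch^{2r+2}.$$
Therefore $\mathbb E\|\tilde Z_n-Z_n\|^2\le ch^{2r+1}$. By Markov's inequality, some outcome satisfies both
$$\|\tilde Z_n-Z_n\|\le ch^{r+1/2}\qquad\text{and}\qquad\sum_k2^{J_k}\le cn .$$

*Step 5: counting.* For the given $z$, the point $\tilde Z_n$ is determined by the word, the levels $J_k$, and one element of $\mathcal N_{J_k}\times\mathcal N_{J_k-1}$ for each $k$. There are at most $|\Sigma|^n$ words. There are at most $2^{cn}$ sequences of levels, because $\sum J_k\le cn$. For each sequence there are at most $\exp(c\sum2^{J_k})\le e^{cn}$ choices of elements. So, as $\omega$ varies, $\tilde Z_n$ ranges over at most $e^{cn}$ points.

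It remains to account for $\rho_n$. Round its finitely many iterated integrals to multiples of $h^{r+1}$. By Lemma 2.3, this determines $\Psi_{\rho_n}$ up to $ch^{r+1}$, and the number of possibilities is polynomial in $n$. Since $\Psi_{\rho_n}$ is $e^{ch}$-Lipschitz, $\Psi_\omega z$ lies within $ch^{r+1/2}$ of one of $e^{cn}$ points. ∎

**Theorem 4.5.** *Under Conditions A and B, the sequence generated by Algorithm 3.2 is relatively compact, and its cluster set $\Lambda$ lies in $\mathcal R$. If Condition C$_r$ also holds, then*
$$\log N(\Lambda,\epsilon)\le\log N(\mathcal R,\epsilon)\le c\,\epsilon^{-2/(2r+1)}\qquad(\epsilon>0).$$
*The constant depends only on $r$, $F$, $f$ and the description of $K$.*

*Proof.* The first assertion follows from Lemmas 4.2 and 4.3.

Let $P$ be the orthogonal projection onto $E-E$, and let $y$ be a solution of (4.2) in $\mathcal R$. By the multiplier rule, for almost every $t$,
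$$P\nu=\sum_i\mu_iP\nabla g_i(y),\qquad\mu_i\ge0,\qquad\mu_ig_i(y)=0 .$$
Choosing the multiplier vector of least norm makes the $\mu_i$ measurable. Convexity gives
$$\sum_i\mu_i|g_i(o)|\le\sum_i\mu_i\langle\nabla g_i(y),y-o\rangle=\langle\nu,y-o\rangle\le c,$$
so the $\mu_i$ are uniformly bounded. Since $\dot y\in E-E$, we have
$$\dot y=-v\,PFy-(1-v)\,PGy-\sum_i\mu_i\,P\nabla g_i(y).$$
We regard the multipliers as $l$ additional inputs. After a cutoff outside a ball containing $\mathcal R$, the $l+2$ vector fields are of class $\mathrm{Lip}^r_b$. In time $T$, the driving path has length at most $cT$.

Choose $T$ with $e^{-\kappa T}=1/8$. For $z\in\mathcal R$, let $\mathcal R_z$ be the set of values at time $T$ of the solutions of (4.2) that start from $z$ at time $0$. Theorem 4.4 gives $\log N(\mathcal R_z,\epsilon/2)\le c\,\epsilon^{-2/(2r+1)}$, uniformly in $z$.

Cover $\mathcal R$ by $N(\mathcal R,2\epsilon)$ subsets of diameter at most $2\epsilon$, and choose a point $z$ in each. Every point of $\mathcal R$ is reached in time $T$ from one of these subsets. By contraction, it lies within $\epsilon/4$ of the corresponding $\mathcal R_z$. Hence
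$$\log N(\mathcal R,\epsilon)\le\log N(\mathcal R,2\epsilon)+c\,\epsilon^{-2/(2r+1)}.$$
Iterate until $2^j\epsilon\ge\operatorname{diam}\mathcal R$, and sum the geometric series. ∎

**Remark 4.6.** If $s_n\to\sigma$, Lemma 4.3 shows that $x_n$ converges to the solution of $VI(B_\sigma,K)$. Under our conditions, the hypothesis $\beta_n=o(\alpha_n)$ therefore restores the limit claimed in [1, Theorem 4.3].

Some such hypothesis is needed. Take $H=C=\mathbb R$, $A=0$, $S=I$, $Fx=x-1$ and $f=0$. Let $\alpha_n=\beta_n=1/(n+2)$, $\delta_n=\gamma_n=1/2$, $\lambda_1=4$ and $\zeta_n=0$. The assumptions of [1] hold, and the bilevel solution is $1$. However, $s_n=1/2$ and $x_n\to1/2$.

## 5. Examples

We first show that one run of the algorithm can cluster at every point of $\mathcal R$.

**Lemma 5.1.** *Let $\delta_n$ and $\gamma_n$ obey the bounds in Condition B. There are weights with $\sum\alpha_n=\sum\beta_n=\infty$, satisfying Condition B, for which $\Lambda=\mathcal R$ for all data in Condition A and all starting points.*

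*Proof.* Divide $\mathbb N$ into consecutive finite blocks of two alternating types. On blocks of the first type, put $\delta_n(1-\gamma_n)\alpha_n=c/n$ and $\beta_n=c/n^2$. On the other blocks, interchange the two values. Here $c$ is fixed and small. Call $\sum c/n$, taken over a block, its mass.

Choose the blocks so that every list of positive rationals of even length is a limit of the lists of masses of arbitrarily late runs of consecutive blocks, each run beginning with the first type. This is possible because there are countably many lists and the harmonic series diverges.

On late blocks of the first type, $s_n\to1$, and a block of mass $q$ occupies time $\lambda q+o(1)$. On late blocks of the second type, $s_n\to0$, and the time is $q+o(1)$. So every alternating $\{1,0\}$-valued step function with such lengths, ending at time $0$, is the restriction of a cluster point of $\{v_n\}$.

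These step functions approximate every $v\in\mathcal U$ weak* on every compact interval. The set of cluster points of $\{v_n\}$ is closed, so it equals $\mathcal U$. Now apply Lemmas 4.2 and 4.3. ∎

**Theorem 5.2.** *Let $r\ge1$. Let $A$, $C$ and $S$ satisfy Condition A, and let $K$ be as in Condition C$_r$ with $\dim E=\infty$. There are $F$ and $f$ satisfying Conditions A and C$_r$ such that, with the weights of Lemma 5.1,*
$$\log N(\Lambda,\epsilon)\ge c\,\epsilon^{-2/(2r+1)}\quad\text{for all small }\epsilon .$$

*Proof.* Translate so that $o=0$. Then $K$ contains a ball about $0$ of a closed subspace $H_0\cong\mathbb R\times\mathbb R\times\ell^2$ of $E$. Let $\{\mathbf e_{k,i}\}$ be orthonormal in $\ell^2$. Let $\varphi$ be smooth, positive on $(0,1)$ and zero elsewhere. Define
$$W(t,b)=\sum_{k\ge1}\sum_{i=0}^{2^k-1}2^{-kr}\varphi(2^kt-i)\,\varphi(2^kb-1)\,\mathbf e_{k,i}.$$
The summands live on disjoint open squares and are uniformly bounded in $\mathrm{Lip}^r_b$. Their derivatives of order at most $m$ tend uniformly to zero as $k\to\infty$. Since at most two summands contribute to a difference of two values, $W\in\mathrm{Lip}^r_b$.

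Let $\chi$ be smooth and $\frac14$-Lipschitz, zero on $(-\infty,1]$, positive on $(1,\infty)$ and constant on $[3,\infty)$. Put
$$a_*=\int_{-\infty}^{-1}e^t\chi(\min\{2,-t\})\,dt>0 .$$
Let $V(a,b)=W(\log(a_*/a),b)$ for $a>0$, and $V(a,b)=0$ otherwise. For small $c_1>0$, the mapping
$$\phi(Y)=\big(\chi(Y_2),\,0,\,c_1V(Y_1,Y_2)\big)$$
is $\frac12$-Lipschitz and of class $\mathrm{Lip}^r_b$ on $H_0$. With $\mathbf e=(0,1,0)$ and $\varrho>0$, put
$$f(x)=\varrho\big[\phi(P_{H_0}x/\varrho)-3\mathbf e\big],\qquad Fx=x-\varrho\big[\phi(P_{H_0}x/\varrho)+3\mathbf e\big].$$
Then $f$ is a contraction, and $F$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz.

Every bounded solution in $H_0$, on a left half-line, of
$$\dot Y=-Y+\phi(Y)+u\mathbf e,\qquad|u|\le3,\tag{5.1}$$
has norm at most $\|\phi\|_\infty+3$. For small $\varrho$, the curve $\varrho Y$ therefore stays in $K$. It solves (4.2) with $\nu=0$ and $v=(u+3)/6$, so its values lie in $\mathcal R=\Lambda$.

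Fix $k$, put $n=2^k$ and $h=1/n$, and take a word $(w_0,\dots,w_{n-1})\in\{0,1\}^n$. Prescribe $Y_2(t)=\min\{2,-t\}$ for $t\le-1$. Let $Y_2$ decrease linearly from $1$ to $h$ on $[-1,0]$, and put
$$Y_2(t)=h+w_i\operatorname{dist}(t,h\mathbb Z)\qquad(ih\le t\le(i+1)h,\ \ 0\le i<n).$$
The control $u=\dot Y_2+Y_2$ satisfies $|u|\le3$. The corresponding bounded solution of (5.1) has $Y_1(t)=a_*e^{-t}$ for $t\ge-1$. Moreover, $V(Y_1,Y_2)=0$ for $t\le0$. Consequently,
$$\langle Y_3(1),\mathbf e_{k,i}\rangle=c_1h^r\int_{ih}^{(i+1)h}e^{t-1}\varphi(t/h-i)\,\varphi\big(w_i\operatorname{dist}(t/h,\mathbb Z)\big)\,dt .$$
This is zero if $w_i=0$, and at least $ch^{r+1}$ if $w_i=1$.

Let the word run through a code. We obtain $e^{n/8}$ points of $\Lambda$ at mutual distances at least $ch^{r+1}\sqrt n=cn^{-r-1/2}$. This holds for every $n=2^k$, and the theorem follows. ∎

**Example 5.3.** We show that the hypothesis on $K$ in Theorem 4.5 cannot be dropped. In this example $F$ and $f$ are affine, yet $\log N(\Lambda,\epsilon)$ is not $O(\epsilon^{-q})$ for any $q<2$.

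*A finite-dimensional block.* Let $Q=\{-1,1\}^k$ and $H_k=\mathbb R^2\times\mathbb R^k\times\mathbb R^Q$, with points $(\xi,x)$ and $x=(y,z)$. Put
$$\psi_{\pm j}(x)=\mp y_j\quad(1\le j\le k),\qquad\psi_0(x)=\max_{w\in Q}\big(\langle w,y\rangle-z_w\big).$$
With $b_j=2+j/k$ and $M=6k^3$, define
$$K_k=\{\xi_1\le\xi_2,\ \ \xi_1+b_j\xi_2+\psi_j(x)\le Mb_j^2\ \text{ for }|j|\le k\}.$$
The system $\dot Y+N_{K_k}(Y)\ni(1,u,0,0)$, $|u|\le3$, admits two kinds of moves.

(i) With $x$ fixed, any feasible $\xi$ can be steered to any feasible $\xi'$ in time $O(\|\xi\|+\|\xi'\|)$. First move with velocity $(1,-1)$ to the diagonal. Then move along the diagonal with velocity $(1,1)$, using $u=1$, or with velocity $(-1,-1)$, using $u=-3$ and the normal $(2,-2)$. Finally move with velocity $(1,3)$ to $\xi'$. The corners are feasible because $b_j\ge1$, so the whole route is feasible.

(ii) For $x\in[-2,2]^k\times[0,1]^Q$ we have $|\psi_j(x)|\le3k$. At $\xi^j(x)=(-Mb_j^2-\psi_j(x),\,2Mb_j)$, the $j$th constraint is active. The others hold, because $\xi_1\le0\le\xi_2$ and $M(b_i-b_j)^2\ge6k$ for $i\ne j$. Suppose that $g\in\partial\psi_j$ along a segment of this box with direction $-g$, and put $\vartheta=1/(1+\|g\|^2)$. Then $(\xi^j(x),x)$ traverses the segment with $\dot x=-\vartheta g$, using $u=\vartheta b_j$ and the normal $\vartheta(1,b_j,g)$.

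To change $z_w$ from $0$ to $1$, first use the $\psi_{\pm j}$ to reach $y=2w$. Then use $\psi_0$ with $g=(w,-\mathbf e_w)$ until $y=w$. The index $w$ stays maximal: at $y=(2-t)w$ with $0\le t\le1$, every other index gives at most $(2-t)(k-2)\le(2-t)k-t$.

This operation takes time $O(k^4)$. So every $z\in\{0,1\}^Q$ is reached from the origin in time at most $T_k=ck^42^k$. For large $k$, the route stays in the ball of radius $2\cdot2^{k/2}$.

*Assembling the blocks.* Let $H=\bigoplus_kH_k$, $\varrho_k=1/(16kT_k)$, and $K=\{Y:Y_k\in\varrho_kK_k\text{ for all }k\}$. Let $\mathbf a(u)\in H$ have the components $(1,u,0,0)/k$. Take
$$A=0,\qquad C=H,\qquad S=P_K,\qquad Fx=x-\mathbf a(3),\qquad f\equiv\mathbf a(-3).$$
With $u=6v-3$, system (4.2) splits into
$$\dot Y_k+Y_k+N_{\varrho_kK_k}(Y_k)\ni(1,u,0,0)/k .$$
The origin is an equilibrium for $u=-1$, so it lies in $\mathcal R$.

After rescaling, each route above becomes a solution $Z$ of the $k$th equation without the term $Y_k$, of duration at most $1/16$. Apply the same control to the full system, starting from the origin. Monotonicity gives
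$$\|Y_k-Z\|\le\int\|Z\|\,dt\le\varrho_k2^{k/2}/8 .$$
The words $z$ of a code give endpoints of $Z$ at mutual distances at least $\varrho_k2^{k/2}/2$. Hence $\mathcal R$ contains $\exp(2^k/8)$ points at mutual distances at least $\varrho_k2^{k/2}/4=ck^{-5}2^{-k/2}$. Lemma 5.1 completes the example.

## 6. Conclusion

When the Tikhonov and viscosity weights of Algorithm 3.2 are unrelated, the iterates may fail to converge. Under Conditions A and B, they still approach a compact set determined by $K$, $F$ and $f$. Under Condition C$_r$, the largest possible order of its metric entropy is exactly $\epsilon^{-2/(2r+1)}$. This is $\epsilon^{-2/3}$ for Lipschitz data, and for infinitely smooth data the entropy grows more slowly than every power of $1/\epsilon$. We have not determined the exponent when the gradients of the constraints are only Hölder continuous, since the factorization in Theorem 4.4 needs reversible flows.
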